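\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\tmin}{\theta_e^{\min}}
\newcommand{\tmax}{\theta_e^{\max}}

\title{Preventing Model Collapse: The Exact Data Ratio\\
and Matching Bounds on the Fisher-Rao Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that is retrained on its own samples may collapse, and mixing in fresh human data is the usual remedy. For a model with $n$ outcomes sampled at temperature $T$, Marchi, Silvestre, Gharesifard, and Tabuada proved that the mean training dynamics converge to a Fisher-Rao ball. Their condition requires a human-to-synthetic ratio of at least $2n^2/T$, and the exact requirement was left open.

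We determine the set of stabilizing ratios exactly, for every temperature and every human distribution $h$ of full support. For $T\ge1$ all positive ratios are stabilizing. For $T<1$ the critical ratio solves a one-dimensional minimization problem and lies between $(1-T)/(4\|h\|_{1/T})$ and $1/(T\|h\|_{1/T})$. It is thus governed by a R\'enyi entropy of $h$ and never exceeds $n^{1-T}/T$. Above a threshold of the same order, we also find the radius of the smallest attracting Fisher-Rao ball up to absolute constants, for training errors of any size. For Zipf data with exponent larger than one, the required ratio and the error bound do not depend on $n$.
\end{abstract}

\section{Introduction}

Text produced by Large Language Models is making its way into the corpora on which their successors are trained. When this loop is iterated, the learned distribution can lose most of the diversity of the original data, a failure known as \emph{model collapse}~\cite{shumailov,alemohammad}. Real data counteracts the effect. Enough of it makes retraining locally stable~\cite{bertrand}, accumulating it keeps the error of linear regression bounded~\cite{gerstgrasser}, and a sharp criterion is available for Gaussian estimation~\cite{turgeman}. Temperature sampling is a further obstacle, because it biases every generation in the same direction. It causes collapse when no fresh data is supplied~\cite{heat}, and experiments indicate that accumulation alone does not stop the drift~\cite{benati}.

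How much human data offsets this bias? In the closed-loop model of~\cite{heat}, a sufficiently large human-to-synthetic ratio $\mu$ gives convergence to a Euclidean ball~\cite{euclid}. Marchi, Silvestre, Gharesifard, and Tabuada~\cite{source} pointed out that Euclidean balls say little in high dimension, and proved convergence to a Fisher-Rao ball instead. Both results are sufficient conditions driven by the probability of the rarest outcome. With $n$ outcomes and temperature $T$, the condition of~\cite{source} forces $\mu\ge 2n^2/T$, and that paper describes the exact minimum ratio as an open question.

In the absence of training error, the same dynamics arise as the mean field of a nonlinear urn. The work of Laruelle and Pag\`es~\cite{laruelle} covers two outcomes, as well as uniform human data with $T>1$. Costa and Jordan~\cite{costa} found the phase diagram for three equally likely outcomes. We use their Lyapunov function, extended to nonuniform data; its gradient structure is analogous to that of Hofbauer's selection-mutation equation~\cite{hofbauer}. A link between tempered self-training and descent of R\'enyi entropy also appears in~\cite{goyal}.

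We improve the main theorem of~\cite{source} in two ways. First, we replace its sufficient condition by one that is necessary and sufficient, in every dimension and for nonuniform data. Second, we replace its radius by a smaller one and prove a matching lower bound. The first result comes from parametrizing all equilibria by a single scalar. The second comes from Lyapunov functions that avoid the losses incurred near the boundary of the simplex.

\section{Notation and Preliminaries}

\subsection{Notation}

Let $\Delta^n\subset\R^n$, $n\ge2$, be the probability simplex and $\Delta^n_{\mathrm{int}}$ its relative interior. A vector is \emph{tangent} if its entries sum to zero. Scalar functions and inequalities apply to vectors entry by entry, $x_\pm=\max\{\pm x,0\}$, and $\|x\|_a=(\sum_i|x_i|^a)^{1/a}$ for $a>0$. We write $X=\Theta(Y)$ if $X$ lies between two positive multiples of $Y$, and $X\sim Y$ if $X/Y\to1$.

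The Fisher-Rao metric is $g_\theta(u,v)=\sum_iu_iv_i/\theta_i$. With the normalization of~\cite{source}, the Fisher-Rao distance and the Kullback-Leibler divergence are:
\[
d_\FR(\theta,\vartheta)=\arccos\sum_i\sqrt{\theta_i\vartheta_i}\in[0,\tfrac\pi2],
\qquad
D_\KL(\theta\|\vartheta)=\sum_i\theta_i\log\frac{\theta_i}{\vartheta_i}.
\]

\subsection{Generative Models}

As in~\cite{heat,source}, a model is described by its distribution $\theta\in\Delta^n$ over $n$ outcomes. Sampling it at temperature $T>0$ produces outcome $i$ with probability:
\[
\tau_i(\theta)=\frac{\theta_i^a}{\|\theta\|_a^a},\qquad a:=\frac1T.
\]
The symbol $a$ has this meaning throughout. In terms of the R\'enyi entropy $H_a$ of order $a$, we have $1/\|\theta\|_a=e^{(1-T)H_a(\theta)}$. For $T<1$ this number lies in $[1,n^{1-T}]$.

\subsection{Iterative Training}

In each round the dataset receives a batch of samples from $\tau(\theta)$, together with $\mu>0$ times as many samples from a human distribution $h$ (called $\theta_0$ in~\cite{source}). The model is then retrained. Following~\cite{euclid,source}, we study the mean dynamics of this process:
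\begin{equation}\label{eq:ode}
\dot\theta=F(\theta)+\varepsilon(t),\qquad F(\theta):=\tau(\theta)-\theta+\mu(h-\theta),
\end{equation}
where $\varepsilon$ represents the training error. An \emph{$\eta$-solution} is a locally absolutely continuous curve $\theta:[0,\infty)\to\Delta^n$ that satisfies~\eqref{eq:ode} with $\|\varepsilon(t)\|_\infty\le\eta$ for almost every $t$. An \emph{equilibrium} is a zero of $F$ in $\Delta^n$, that is, a solution of:
\begin{equation}\label{eq:eq}
(1+\mu)\theta_e=\mu h+\tau(\theta_e).
\end{equation}
Brouwer's theorem provides at least one. We denote its extreme entries by $\tmin$ and $\tmax$.

Let $\delta=\min_ih_i$ and $\kappa\in(0,1)$. Theorem~1 of~\cite{source} assumes, among other things, that:
\begin{equation}\label{eq:oldcond}
\kappa(\mu\delta-\eta)\ge\frac{2}{T\tmin}.
\end{equation}
It concludes that $\eta$-solutions converge exponentially to the Fisher-Rao ball around $\theta_e$ of radius:
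\begin{equation}\label{eq:oldrad}
\epsilon_\FR=\frac{\pi\eta\sqrt{n\tmax}}{\sqrt2\,\kappa(\mu\delta-\eta)(1-L_0)},
\qquad
L_0:=\frac{2\tmax}{T\tmin\kappa(\mu\delta-\eta)}.
\end{equation}
Since $\delta$ and $\tmin$ are at most $1/n$, condition~\eqref{eq:oldcond} implies $\mu\ge2n^2/T$. The Euclidean radius of~\cite{euclid}, as quoted in~\cite{source}, requires $\kappa(\mu\delta-\eta)T>1$ and hence $\mu>n/T$.

\section{Main Result}

We keep the positivity assumption of~\cite{source} and label the outcomes by frequency.

\begin{assumption}\label{ass}
The human distribution satisfies $h_1\ge h_2\ge\dots\ge h_n=\delta>0$.
\end{assumption}

This assumption is in force from now on. By~\eqref{eq:eq}, it makes every equilibrium interior. The next definition records the conclusion of~\cite[Theorem~1]{source} without its particular constants.

\begin{definition}\label{def:stab}
The ratio $\mu$ is \emph{stabilizing} if there are $\theta_e\in\Delta^n$ and $C,\lambda,\eta_0>0$ such that, for $0\le\eta\le\eta_0$, every $\eta$-solution satisfies:
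\[
d_\FR(\theta(t),\theta_e)\le C(e^{-\lambda t}+\eta),\qquad t\ge0.
\]
The \emph{critical ratio} $\mu_*\ge0$ is the least number such that all $\mu>\mu_*$ are stabilizing.
\end{definition}

For $T<1$, the strictly concave function $u\mapsto u-u^a$ on $[0,1]$ attains its maximum $(1-T)u_*$ at $u_*:=T^{T/(1-T)}$. Note that $u_*^{a-1}=T$.

\begin{definition}\label{def:branch}
Let $T<1$ and $w\ge w_0:=h_1/((1-T)u_*)$. Denote by $z_i^-(w)\le u_*w\le z_i^+(w)$ the two positive roots, possibly equal, of:
\begin{equation}\label{eq:root}
z-w^{1-a}z^a=h_i.
\end{equation}
For $S\subseteq\{1,\dots,n\}$, let $z^S(w)$ be the vector with entries $z_i^+(w)$ for $i\in S$ and $z_i^-(w)$ for $i\notin S$. Set:
\begin{equation}\label{eq:M}
M_S(w):=\sum_iz_i^S(w)-1=w^{1-a}\|z^S(w)\|_a^a,
\end{equation}
where the second expression follows by summing~\eqref{eq:root}. Writing $M_j=M_{\{j\}}$, define:
\[
\mathcal U:=\Big[\min_{w\ge w_0}M_2(w),\,\infty\Big)\ \cup\ \big\{M_1(w):w>w_0,\ M_1'(w)\le0\big\}.
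\]
\end{definition}

The minimum exists because $M_2$ is continuous and tends to infinity. Our first theorem identifies all stabilizing ratios. Both theorems are proved in Section~\ref{sec:proof}.

\begin{theorem}[Exact threshold]\label{thm:threshold}
If $T\ge1$, every $\mu>0$ is stabilizing. If $T<1$, the following hold.
\begin{enumerate}
\item The ratio $\mu$ is stabilizing if and only if $1/\mu\notin\mathcal U$. In particular, $\mu_*=1/\inf\mathcal U$.
\item Let $\mu\le(1-T)/(4\|h\|_{1/T})$ and let $j$ be any outcome. Every $0$-solution that starts close enough to the $j$-th vertex satisfies $\tau_j(\theta(t))\ge e/(1+e)$ for all $t\ge0$.
\item The critical ratio satisfies:
\begin{equation}\label{eq:twosided}
\frac{1-T}{4\|h\|_{1/T}}\le\mu_*\le\frac1{T\|h\|_{1/T}}\le\frac{n^{1-T}}{T}.
\end{equation}
\item For fixed $T$, along any sequence of human distributions with $h_1/\|h\|_{1/T}\to0$:
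\[
\mu_*\sim\frac{T^T(1-T)^{1-T}}{\|h\|_{1/T}}.
\]
\end{enumerate}
\end{theorem}

Item~2 shows that the failure at small ratios is an actual collapse: any outcome, however rare in human data, can permanently make up more than $73\%$ of the synthetic samples.

To describe the size of the attracting ball we need a few more quantities.

\begin{definition}\label{def:radius}
Given an equilibrium $\theta_e$, define the \emph{loop gain}:
\[
L:=\frac{2}{T(1+\mu)\|\theta_e\|_{1/T}}\quad\text{if }T<1,
\qquad
L:=\frac1T\max_i\frac{\tau_i(\theta_e)}{(1+\mu)\theta_{e,i}}\quad\text{if }T\ge1.
\]
With $\bar\eta:=\eta/(1+\mu)$, set:
\[
A:=\sum_i\min\Big\{\bar\eta,\frac{\bar\eta^2}{\theta_{e,i}}\Big\},\qquad
B:=\sum_i\min\{\bar\eta,\theta_{e,i}\},\qquad
R:=\sqrt{\min\{A,B\}}.
\]
The \emph{optimal radius} $\rho$ is the supremum of $\limsup_{t\to\infty}d_\FR(\theta(t),\theta_e)$ over all $\eta$-solutions.
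\end{definition}

\begin{theorem}[Matching bounds on the radius]\label{thm:radius}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $T<1$, $\mu\ge2/(T\|h\|_{1/T})$, and $\eta\ge0$ is arbitrary;
\item[(b)] $T=1$, and $\mu>0$ and $\eta\ge0$ are arbitrary;
\item[(c)] $T>1$, $\mu>0$ is arbitrary, and $0\le\eta\le\mu\delta/2$.
\end{itemize}
Then the equilibrium is unique and $L<1$. Let $\lambda=(1+\mu)(1-L)$, and let $c_T=1$ for $T\le1$ and $c_T=T/(2T-2)$ for $T>1$. Every $\eta$-solution satisfies, for all $t\ge0$:
\begin{align}
d_\FR(\theta(t),\theta_e)&\le\frac\pi2\sqrt{c_Te^{-\lambda t}D_\KL(\theta(0)\|\theta_e)}+\frac{\pi\sqrt A}{2(1-L)},\label{eq:boundA}\\
d_\FR(\theta(t),\theta_e)&\le\frac\pi2e^{-\lambda t/2}+\frac{\pi\sqrt B}{2(1-L)}\qquad\text{if }T\le1.\label{eq:boundB}
\end{align}
Moreover:
\begin{equation}\label{eq:sharp}
\frac R{30}\le\rho\le\frac{\pi R}{2(1-L)}.
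\end{equation}
\end{theorem}

The factor $1/(1-L)$ is at most $2$ if $T<1$ and $\mu\ge4/(T\|h\|_{1/T})$. It equals $1+1/\mu$ if $T=1$, and is at most $T/(T-1)$ if $T>1$. In these ranges~\eqref{eq:sharp} determines $\rho$ up to a factor independent of $n$, $h$, and $\eta$. As in~\cite{source}, the ball is centered at $\theta_e$. Its center satisfies $d_\FR(\theta_e,h)\le\arctan(\mu^{-1/2})$, because $\theta_e\ge\mu h/(1+\mu)$.

The restriction in (c) cannot be relaxed to $\eta\le\mu\delta$. Indeed, with $\varepsilon=\mu\delta(1,0,\dots,0,-1)$, Brouwer's theorem gives a constant solution on the face $\theta_n=0$. For uniform $h$ its distance to $\theta_e=h$ is at least $n^{-1/2}$, whereas $R=\mu/(1+\mu)$ vanishes as $\mu\to0$.

We now compare with~\cite{source}. Whenever the earlier theorem says something nontrivial, ours applies and gives a smaller ball.

\begin{proposition}\label{prop:compare}
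If~\eqref{eq:oldcond} holds and $\epsilon_\FR<\pi/2$, then Theorem~\ref{thm:radius} applies, $L\le L_0$, and:
\[
\frac{\pi\sqrt A}{2(1-L)}\le\sqrt{\frac{\tmin}{2\tmax}}\;\epsilon_\FR.
\]
\end{proposition}

\begin{proof}
Since $n\tmax\ge1$, having $\eta>\mu\delta/2$ would make $\epsilon_\FR>\pi/\sqrt2$. So $\eta\le\mu\delta/2$. Also,~\eqref{eq:oldcond} gives $\mu\ge2/(T\delta)\ge2/(T\|h\|_a)$. Hence one of (a)--(c) holds. From $(1+\mu)\tmin\ge\mu\delta$ we get $L\le2/(T\mu\delta)\le L_0$ and:
\[
\sqrt A\le\frac{\eta}{1+\mu}\sqrt{\frac n{\tmin}}\le\frac{\eta\sqrt{n\tmin}}{\mu\delta}.
\]
Comparing with~\eqref{eq:oldrad} finishes the proof.
\end{proof}

The following examples show how the two theorems scale with the dimension.

\begin{proposition}\label{prop:examples}
Fix $T<1$.
\begin{enumerate}
\item If $h$ is uniform, then $\mu_*\sim T^T(1-T)^{1-T}n^{1-T}$. For $T=1/2$ we have exactly $\mu_*=n/(2\sqrt{n-1})$.
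\item Let $h_i\propto i^{-\beta}$ with $\beta>1$, and put $\zeta=\sum_{i\ge1}i^{-\beta}$. Then $\mu_*\le\zeta/T$ for all $n$. If $\mu\ge4\zeta/T$ and $0<\eta\le\mu$, then, with constants depending only on $\beta$:
\[
\rho=\Theta\Big(\min\Big\{\frac\eta\mu\,n^{\frac{1+\beta}2},\ \Big(\frac\eta\mu\Big)^{\frac{\beta-1}{2\beta}}\Big\}\Big).
\]
\item For $T=1/2$ and all large $n$, there are $h$ and $\mu_1<\mu_2$ such that $\mu_1$ is stabilizing and $\mu_2$ is not.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The asymptotic formula is item~4 of Theorem~\ref{thm:threshold}. For $T=1/2$, write $w=h_1(1+r)^2/r$ with $r\ge1$. Then $z_1^+=h_1(1+r)$ and $z_1^-=h_1(1+1/r)$. For uniform $h$ this gives $M_1=M_2=(r+(n-1)/r)/n$, whose minimum is $2\sqrt{n-1}/n$.

(2) We have $\|h\|_a\ge h_1\ge1/\zeta$, which bounds $\mu_*$ and gives $L\le1/2$. Since $\tau(\theta_e)\le\theta_e/\|\theta_e\|_a\le(1+\mu)\theta_e/2$, equation~\eqref{eq:eq} yields $h/2\le\theta_e\le2h$. Put $k=\bar\eta^{-1/\beta}\ge1$. If $k\ge n$, then $A=\Theta(\bar\eta^2n^{1+\beta})$ and $B=\Theta(n\bar\eta)$, and $\bar\eta^2n^{1+\beta}\le n\bar\eta$. If $k<n$, splitting the sum at $k$ gives $B=\Theta(k^{1-\beta})$, while the terms of $A$ with $i\le k$ already add up to $\Theta(k^{1-\beta})$. In each case $R$ has the order of the stated minimum, and~\eqref{eq:sharp} applies.

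(3) Take $h_2=\dots=h_n=h_1\sqrt{32/(n-1)}$ and use $r$ as in (1). For $i\ge2$, the quadratic formula gives $z_i^--h_i=(h_i^2/w)G(h_i/w)$, with $G$ analytic near $0$ and $G(0)=1$. Hence, as $n\to\infty$, the function $M_1/h_1$ converges in $C^1$ on bounded $r$-intervals to:
\[
Q(r)=r+\frac{32r}{(1+r)^2}.
\]
Since $Q(2)>9.05>Q(3)$, we have $9.05h_1\in\mathcal U$ for large $n$. Next, $M_1/h_1\ge r$, $Q(r)\le r+8$, and $Q'>0$ on $(3,\infty)$. So for large $n$ we have $M_1'>0$ wherever $M_1=11.2h_1$. Finally, $z_2^+/w\to1$ uniformly in $w\ge w_0=4h_1$, and~\eqref{eq:M} gives $M_2\ge(1-o(1))w+32h_1^2/w\ge(2\sqrt{32}-o(1))h_1>11.2h_1$. Thus $11.2h_1\notin\mathcal U$, and we take $\mu_1=1/(11.2h_1)$ and $\mu_2=1/(9.05h_1)$.
\end{proof}

For uniform data, the required ratio drops from order $n^2$ in~\eqref{eq:oldcond} to the optimal order $n^{1-T}$. For Zipf data it drops from order $n^{2\beta}$ to a constant, and at fixed $\eta$ the error vanishes as $\mu\to\infty$ uniformly in $n$. Item~3 shows that adding human data can destroy stability, which is why Theorem~\ref{thm:threshold} describes a set of ratios rather than a single number.

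\section{Proof of the Main Result}\label{sec:proof}

We first reduce Definition~\ref{def:stab} to a question about equilibria and then list all equilibria. Three further lemmas bound the radius, after which we assemble the two theorems.

We will use the following observation from~\cite[Lemma~1]{source}. If $\eta\le\mu\delta/2$, then $\dot\theta_i\ge-(1+\mu)\theta_i+\mu\delta/2$, and therefore:
\begin{equation}\label{eq:floor}
\theta_i(t)\ge\frac{\mu\delta}{2(1+\mu)}\big(1-e^{-(1+\mu)t}\big).
\end{equation}
Call an equilibrium \emph{degenerate} if the Jacobian $DF(\theta_e)$ annihilates a nonzero tangent vector.

\begin{lemma}\label{lem:criterion}
The ratio $\mu$ is stabilizing if and only if there is exactly one equilibrium and it is nondegenerate.
\end{lemma}

\begin{proof}
Let $\mu$ be stabilizing. Equilibria are constant $0$-solutions, so each of them equals the point $\theta_e$ of Definition~\ref{def:stab}. Suppose that $DF(\theta_e)u=0$ for a tangent $u\ne0$. For small $s>0$, the constant curve $\theta_e+su$ is an $\eta$-solution with $\eta=O(s^2)$. Its distance to $\theta_e$ is $\Theta(s)$ by Lemma~\ref{lem:dist}, a contradiction.

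For the converse, consider the following extension of the function in~\cite[Lemma~3.2]{costa}:
\[
E(\theta)=\mu D_\KL(h\|\theta)-\log\|\theta\|_a,\qquad\theta\in\Delta^n_{\mathrm{int}}.
\]
We have $\theta_i\partial_iE=-\mu h_i-\tau_i(\theta)=-F_i(\theta)-(1+\mu)\theta_i$. Hence $\langle\nabla E(\theta),u\rangle=-g_\theta(F(\theta),u)$ for all tangent $u$. Since $E$ tends to infinity at the boundary, it has a minimizer, which must be the unique equilibrium $\theta_e$. The Hessian at $\theta_e$ on the tangent space is $(u,v)\mapsto-g_{\theta_e}(DF(\theta_e)u,v)$. It is positive semidefinite and nonsingular, hence positive definite.

Let $\eta_0=\mu\delta/2$ and $W=E-E(\theta_e)$. By~\eqref{eq:floor}, there is a compact set $K\subset\Delta^n_{\mathrm{int}}$ that contains $\theta_e$ and, for $t\ge1$, all $\eta_0$-solutions. On $K$, each of $W(\theta)$, $g_\theta(F,F)$, and $d_\FR(\theta,\theta_e)^2$ is $\Theta(\|\theta-\theta_e\|_2^2)$. This follows from Taylor expansion near $\theta_e$ and from compactness elsewhere. Thus, for some $\lambda,C>0$ and almost all $t\ge1$:
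\[
\dot W=-g_\theta(F,F)-g_\theta(F,\varepsilon)\le-\tfrac12g_\theta(F,F)+\tfrac12g_\theta(\varepsilon,\varepsilon)\le-2\lambda W+C\eta^2.
\]
Integration gives the required bound for $t\ge1$. Since $d_\FR\le\pi/2$, enlarging the constant covers $t\le1$.
\end{proof}

\begin{lemma}\label{lem:param}
Let $T<1$. The equilibria are exactly the vectors $\frac\mu{1+\mu}z^S(w)$ with $w\ge w_0$ and $M_S(w)=1/\mu$, and each equilibrium determines its $w$. If $w>w_0$, the equilibrium is degenerate if and only if $M_S'(w)=0$. If $w=w_0$, it is degenerate if and only if $h_1=h_2$.
\end{lemma}

\begin{proof}
Given an equilibrium, put $z=(1+\mu)\theta_e/\mu$ and define $w$ by $w^{a-1}=\mu\|z\|_a^a$. Then~\eqref{eq:eq} says that each $z_i$ solves~\eqref{eq:root}. Solvability for $i=1$ forces $w\ge w_0$. So $z=z^S(w)$ for some $S$, and $M_S(w)=1/\mu$. Conversely, if $M_S(w)=1/\mu$ and $z=z^S(w)$, then~\eqref{eq:M} gives $\frac{\mu}{1+\mu}z\in\Delta^n$ and $w^{a-1}=\mu\|z\|_a^a$, and~\eqref{eq:root} turns into~\eqref{eq:eq}.

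Let $k_i=a(z_i/w)^{a-1}$, which equals $a\tau_i(\theta_e)/((1+\mu)\theta_{e,i})$. We have $k_i<1$ at a simple lower root, $k_i>1$ at a simple upper root, and $k_i=1$ at a double root. Differentiating $\tau$ gives:
\[
\frac{(DF(\theta_e)u)_i}{1+\mu}=-(1-k_i)u_i-\tau_i(\theta_e)\langle k,u\rangle.
\]
A tangent vector $u$ is therefore in the kernel if and only if, for some $c\in\R$:
\begin{equation}\label{eq:kernel}
(1-k_i)u_i=c\,\tau_i(\theta_e)\quad\text{for all }i,
\end{equation}
because summing~\eqref{eq:kernel} forces $c=-\langle k,u\rangle$.

If $w>w_0$, all roots are simple, and differentiating~\eqref{eq:root} gives:
\begin{equation}\label{eq:zprime}
(1-k_i)z_i'(w)=-(a-1)(z_i/w)^a.
\end{equation}
The right side is a nonzero multiple of $\tau_i(\theta_e)$, with a factor independent of $i$. So the solutions of~\eqref{eq:kernel} are the multiples of $z'(w)\neq0$, which is tangent exactly when $M_S'(w)=0$.

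If $w=w_0$, then $k_i=1$ exactly when $h_i=h_1$. Hence~\eqref{eq:kernel} says that $c=0$ and that $u$ is supported on these indices. A nonzero tangent vector of this kind exists exactly when $h_1=h_2$.
\end{proof}

In the next three lemmas we assume one of (a)--(c) and fix any equilibrium $q=\theta_e$. We abbreviate:
\[
p=\tau(q),\qquad v=\theta-q,\qquad r_i=\frac{\theta_i}{q_i},\qquad
\xi=\frac{\tau(\theta)-p}{1+\mu},\qquad\bar\varepsilon=\frac\varepsilon{1+\mu},
\]
so that~\eqref{eq:ode} becomes $\dot v/(1+\mu)=-v+\xi+\bar\varepsilon$. We write $A_i$ and $B_i$ for the terms of the sums $A$ and $B$, and set:
\begin{equation}\label{eq:D}
\psi_i=\frac{v_i}{\max\{\theta_i,q_i\}}\in[-1,1],\qquad
\mathcal D=\langle\psi,v\rangle=\sum_i\max\{\theta_i,q_i\}\psi_i^2.
\end{equation}
By~\eqref{eq:eq}, $(1+\mu)q_i$ is strictly larger than both $\mu h_i$ and $p_i$, so $L<1$ in all three cases. For $T\le1$ we have, on the whole simplex:
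\begin{equation}\label{eq:gain}
\langle\psi,\xi\rangle\le L\mathcal D,\qquad\|\xi\|_1\le L\|v\|_1.
\end{equation}
For $T<1$ this is Lemma~\ref{lem:temp}, and for $T=1$ it holds because $\xi=Lv$.

\begin{lemma}\label{lem:A}
Every $\eta$-solution satisfies~\eqref{eq:boundA}.
\end{lemma}

\begin{proof}
It suffices to find a continuous function $V$ on $\Delta^n$, locally absolutely continuous along solutions for $t>0$, such that:
\begin{equation}\label{eq:V}
\frac4{\pi^2}d_\FR(\theta,q)^2\le V\le c_TD_\KL(\theta\|q),
\qquad
\frac{\dot V}{1+\mu}\le-(1-L)V+\frac A{1-L}.
\end{equation}
Indeed, these give $V(\theta(t))\le e^{-\lambda t}V(\theta(0))+A/(1-L)^2$, and~\eqref{eq:boundA} follows by taking square roots.

\emph{Case $T\le1$.} Let $V=\sum_iq_if(r_i)$, where $f$ is the $C^1$ function:
\[
f(r)=\tfrac12(r-1)^2\quad(r\le1),\qquad f(r)=r-1-\log r\quad(r\ge1).
\]
Then $f'(r_i)=\psi_i$, and:
\[
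\tfrac12(r-1)f'(r)\le f(r)\le(r-1)f'(r)-\tfrac12f'(r)^2.
\]
For $r\le1$ both are equalities. For $r\ge1$, the first follows from concavity of $f'$, and the second from $(r-1)f'-f=-f'-\log(1-f')\ge(f')^2/2$. Summing gives:
\[
\tfrac12\mathcal D\le V\le\mathcal D-\tfrac12\sum_iq_i\psi_i^2.
\]
Also $f''(r)\le1/r$, so $f(r)\le r\log r-r+1$ and $V\le D_\KL(\theta\|q)$. With Lemma~\ref{lem:dist}, this proves the first part of~\eqref{eq:V}. By~\eqref{eq:gain}:
\[
\frac{\dot V}{1+\mu}\le-(1-L)\mathcal D+\bar\eta\sum_i|\psi_i|
\le-(1-L)V+\sum_i\Big(\bar\eta|\psi_i|-\frac{1-L}2q_i\psi_i^2\Big).
\]
The $i$-th term of the last sum is at most $\bar\eta$, and also at most $\bar\eta^2/(2(1-L)q_i)$. It is therefore at most $A_i/(1-L)$.

\emph{Case $T>1$.} Here $a<1$, and we use an $\alpha$-divergence~\cite{amari}. With $f_a$ as in Lemma~\ref{lem:scalar}, let:
\[
V=\frac12\sum_iq_if_a(r_i)=\frac{1-\sum_i\theta_i^{1-a}q_i^a}{2a(1-a)}.
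\]
Lemmas~\ref{lem:dist} and~\ref{lem:scalar} give the lower bound on $V$ in~\eqref{eq:V}. The upper bound follows from $(q_i/\theta_i)^a\ge1+a\log(q_i/\theta_i)$.

By~\eqref{eq:floor}, the solution is interior for $t>0$. Let $Z=\sum_ip_ir_i^a$, so that $\tau_i(\theta)=p_ir_i^a/Z$. Since $af_a'(r)=1-r^{-a}$:
\[
a\sum_if_a'(r_i)\tau_i(\theta)=1-\frac1Z\le Z-1=a\sum_if_a'(r_i)p_ir_i^a.
\]
Thus dropping the normalizer $Z$ can only increase $\dot V$, and the coordinates decouple. With $\sigma_i=p_i/((1+\mu)q_i)$ and $\omega_i=\bar\varepsilon_i/q_i$ we obtain:
\[
\frac{\dot V}{1+\mu}\le\frac12\sum_iq_if_a'(r_i)\big[\sigma_i(r_i^a-1)-(r_i-1)+\omega_i\big].
\]
By~\eqref{eq:eq}, $1-\sigma_i=\mu h_i/((1+\mu)q_i)$, so (c) gives $|\omega_i|\le(1-\sigma_i)/2$. Moreover $1-a\sigma_i\ge1-L$. Lemma~\ref{lem:scalar} now bounds the right side by $-(1-L)V+(1-L)^{-1}\sum_i\bar\eta^2/q_i$. The last sum equals $A$, since $\bar\eta\le q_i$ for all $i$.
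\end{proof}

The second upper bound uses the fact that an error cannot remove more mass from an outcome than the outcome has.

\begin{lemma}\label{lem:B}
If $T\le1$, every $\eta$-solution satisfies~\eqref{eq:boundB}.
\end{lemma}

\begin{proof}
Let $y$ solve $\dot y/(1+\mu)=-y+\xi$ with $y(0)=v(0)$, where $\xi$ is evaluated along the given solution. Then $y$ is tangent. The difference $v-y$ starts at zero and solves the same linear equation with input $\bar\varepsilon$, so $\|v-y\|_\infty\le\bar\eta$. Since $\theta_i\ge0$:
\[
(v_i)_-\le\min\{q_i,\bar\eta+(y_i)_-\}\le B_i+(y_i)_-.
\]
Both $v$ and $y$ are tangent, so summing gives $\|v\|_1\le2B+\|y\|_1$. By~\eqref{eq:gain}, almost everywhere:
\[
\frac1{1+\mu}\frac d{dt}\|y\|_1\le-\|y\|_1+L\|v\|_1\le-(1-L)\|y\|_1+2LB.
\]
As $\|y(0)\|_1\le2$, we get $\|v(t)\|_1\le2e^{-\lambda t}+2B/(1-L)$. Lemma~\ref{lem:dist} concludes the proof.
\end{proof}

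\begin{lemma}\label{lem:lower}
There is a constant $\eta$-solution $\theta$ with $d_\FR(\theta,q)\ge R/30$.
\end{lemma}

\begin{proof}
The case $\eta=0$ is trivial. For $\bar\eta\ge\max_iq_i$ we have $R=1$, so by decreasing $\eta$ we may assume $0<\bar\eta\le\max_iq_i$. Then $B\ge\bar\eta$.

\emph{Choice of the error.} Let $j=\min\{\lfloor n/2\rfloor,\lfloor B/\bar\eta\rfloor\}\ge1$, and let $J$ index the $j$ smallest entries of $q$. We claim that:
\begin{equation}\label{eq:J}
\sum_{i\in J}A_i\ge R^2/3.
\end{equation}
If $j=\lfloor n/2\rfloor$, the sum consists of the $j\ge n/3$ largest terms of $A$. Otherwise $j=\lfloor B/\bar\eta\rfloor<n/2$. In that case at most $j$ indices have $q_i\ge\bar\eta$, so none of them lies in $J$, and the sum equals $j\bar\eta\ge B/2$.

Put $B'=\sum_{i\notin J}B_i\ge B/2$ and define:
\[
\bar\varepsilon_i=\frac{\bar\eta}4\quad(i\in J),\qquad
\bar\varepsilon_i=-\frac{j\bar\eta}{4B'}B_i\quad(i\notin J).
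\]
This vector is tangent and satisfies $-B_i/2\le\bar\varepsilon_i\le\bar\eta/4$.

\emph{Construction of the solution.} We find a constant $\eta$-solution and a vector $b\ge0$ such that:
\begin{equation}\label{eq:response}
\bar\varepsilon_i\le(v_i)_++b_i\quad\text{for all }i,\qquad\sum_i\frac{b_i^2}{q_i}\le\mathcal D.
\end{equation}
For $T=1$, take $\theta=q+\bar\varepsilon$, for which $F(\theta)=-\mu\bar\varepsilon$, and $b=0$.

For $T\ne1$ we have $\mu h+(1+\mu)\bar\varepsilon\ge0$. In case (c) this follows from $\eta\le\mu\delta/2$. In case (a) we have $p\le q/\|q\|_a\le(1+\mu)q/(2a)$, so that $\mu h\ge(1+\mu)q/2$, while $\bar\varepsilon\ge-q/2$. The map $\theta\mapsto(\tau(\theta)+\mu h)/(1+\mu)+\bar\varepsilon$ therefore sends $\Delta^n$ into itself. Let $\theta$ be a fixed point. It is a constant $\eta$-solution, and $\bar\varepsilon=v-\xi$.

Set $\hat a=\max\{a,1\}$, $s=(1-\|q\|_a^a/\|\theta\|_a^a)_+$, and $b=sp/(1+\mu)$. Then:
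\begin{equation}\label{eq:shares}
\hat ap\le(1+\mu)q,\qquad\text{and}\qquad\hat a\tau(\theta)\le(1+\mu)\theta\quad\text{if }s>0.
\end{equation}
In case (c) these follow from the two fixed point equations. In case (a) the first was shown above, and the second follows in the same way from $\tau(\theta)\le\theta/\|\theta\|_a\le\theta/\|q\|_a$. Using $1-x^a\le\hat a(1-x)$ on $[0,1]$, we find:
\[
\tau_i(\theta)\ge(1-s)p_i\min\{r_i,1\}^a\ge p_i\big(1-s-\hat a(1-r_i)_+\big).
\]
By~\eqref{eq:shares} this gives $-\xi_i\le b_i+(v_i)_-$, which is the first part of~\eqref{eq:response}. If $s>0$, then:
\[
s\le\sum_{v_i>0}\tau_i(\theta)(1-r_i^{-a})\le\hat a\sum_{v_i>0}\tau_i(\theta)\psi_i.
\]
Cauchy-Schwarz and~\eqref{eq:shares} give $s^2\le\hat a(1+\mu)\mathcal D$. Since $\sum_ip_i^2/q_i\le(1+\mu)/\hat a$, the second part of~\eqref{eq:response} follows.

\emph{The distance.} For $i\in J$ let $y_i=\min\{(v_i)_+,\bar\eta/4\}$, so that $\bar\eta/4\le y_i+b_i$. Since $x\mapsto x^2/(q_i+x)$ is increasing for $x\ge0$:
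\[
\sum_{i\in J}\frac{y_i^2}{\max\{q_i,\bar\eta\}}\le\frac54\sum_{i\in J}\frac{y_i^2}{q_i+y_i}\le\frac54\mathcal D.
\]
Note that $A_i=\bar\eta^2/\max\{q_i,\bar\eta\}$. We apply the triangle inequality in $\ell^2(J)$ with weights $1/\max\{q_i,\bar\eta\}$, and use~\eqref{eq:J},~\eqref{eq:response}, and Lemma~\ref{lem:dist}:
\[
\frac R{4\sqrt3}\le\Big(\frac{\sqrt5}2+1\Big)\sqrt{\mathcal D}\le(\sqrt5+2)\,d_\FR(\theta,q).
\]
Finally, $4\sqrt3(\sqrt5+2)<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Lemmas~\ref{lem:A} and~\ref{lem:B} prove~\eqref{eq:boundA} and~\eqref{eq:boundB} for any equilibrium. Applying~\eqref{eq:boundA} to constant $0$-solutions shows that there is only one. The upper bound in~\eqref{eq:sharp} follows by letting $t\to\infty$; in case (c) we have $A\le n\bar\eta=B$, so~\eqref{eq:boundA} suffices. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
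For $T\ge1$ the claim follows from~\eqref{eq:boundA}, because $D_\KL(\cdot\|\theta_e)$ is bounded on $\Delta^n$ and $A\le\eta^2\sum_i1/\theta_{e,i}$. Let $T<1$.

\emph{Item 1.} Put $m=1/\mu$. By~\eqref{eq:zprime}, $M_\emptyset'<0$ on $(w_0,\infty)$. From~\eqref{eq:root} and $z_i^-\le u_*w$ we get $z_i^-\le h_i/(1-T)$, so $M_\emptyset(w)\to0$ as $w\to\infty$ by~\eqref{eq:M}. Also $M_\emptyset(w_0)=M_1(w_0)$ and $M_1(w)\to\infty$. Follow $M_\emptyset$ from $w=\infty$ down to $w_0$, and then $M_1$ from $w_0$ up to $\infty$. This defines a continuous function $P$ on an open interval, with limits $0$ and $\infty$ at the two ends. By Lemma~\ref{lem:param}, distinct solutions of $P=m$ give distinct equilibria. We call these \emph{principal}; at least one exists.

Suppose that $m\ge\min M_2$, so that $M_2(w)=m$ for some $w$. If $z_2^+(w)>z_2^-(w)$, the associated equilibrium is not principal, and there are at least two equilibria. Otherwise $w=w_0$ and $h_1=h_2$, and it is degenerate. Suppose next that $m=M_1(w)$ with $w>w_0$ and $M_1'(w)\le0$. If $M_1'(w)=0$, the equilibrium is degenerate. If $M_1'(w)<0$, then $M_1$ takes the value $m$ again at a larger $w$. By Lemma~\ref{lem:criterion}, $\mu$ is not stabilizing in any of these cases.

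Now let $m\notin\mathcal U$. The gap $z_i^+-z_i^-$ is nondecreasing in $i$, because $h_i$ is nonincreasing. Hence $M_S\ge M_2>m$ whenever $S\not\subseteq\{1\}$, and all equilibria are principal. We claim that $P$ is strictly increasing near each solution of $P=m$, and that the associated equilibrium is nondegenerate. For $w>w_0$ this follows from Lemma~\ref{lem:param}, since $M_\emptyset'<0$ and, by the definition of $\mathcal U$, $M_1'>0$ wherever $M_1=m$. For $w=w_0$, the inequality $M_1(w_0)=m<M_2(w_0)$ forces $h_1>h_2$, which gives nondegeneracy. In addition,~\eqref{eq:zprime} shows that $(z_1^+)'\to+\infty$ as $w\downarrow w_0$, while $(z_i^-)'$ stays bounded for $i\ge2$. So $M_1'>0$ just to the right of $w_0$, and the claim holds. A continuous function that meets a level only by crossing it upward meets it at most once. The equilibrium is thus unique and nondegenerate, and Lemma~\ref{lem:criterion} applies.

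\emph{Item 2.} Let $\theta_{-j}$ be $\theta$ with its $j$-th entry removed, and put $y=\|\theta_{-j}\|_a/\theta_j$. Then $\tau_j=1/(1+y^a)$ and $\|\tau_{-j}\|_a\le\|\tau_{-j}\|_1=y^a/(1+y^a)$. Along a $0$-solution, whenever $y>0$:
\[
\frac d{dt}\|\theta_{-j}\|_a\le-(1+\mu)\|\theta_{-j}\|_a+\|\tau_{-j}\|_a+\mu\|h\|_a,
\qquad
\dot\theta_j\ge-(1+\mu)\theta_j+\tau_j.
\]
Consequently:
\[
\theta_j\dot y\le\mu\|h\|_a-\frac{y-y^a}{1+y^a}.
\]
The inequalities $1-1/T\le\log T\le T-1$ give $u_*^a\le1/e\le u_*$. At $y=u_*$, the last fraction equals $(1-T)/(u_*^{-1}+T)>(1-T)/4$, so $\dot y<0$ there. The closed neighborhood $N_j=\{\theta\in\Delta^n:\|\theta_{-j}\|_a\le u_*\theta_j\}$ of the $j$-th vertex is therefore forward invariant, and $\tau_j\ge e/(1+e)$ on it.

\emph{Item 3.} The field $F$ is Lipschitz on $\Delta^n$ and points inward, so a $0$-solution starts from every point. In the setting of item~2, the closed invariant sets $N_1$ and $N_2$ are disjoint, so these solutions have no common limit. This proves the lower bound. Every element of $\mathcal U$ has the form $M_j(w)$ with $j\in\{1,2\}$. The vector $z=z^{\{j\}}(w)$ satisfies $z\ge h$ and $\|z\|_a\ge u_*w$, so by~\eqref{eq:M}:
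\[
M_j(w)=\|z\|_a\big(\|z\|_a/w\big)^{a-1}\ge T\|h\|_a.
\]
This proves the upper bound. The last inequality in~\eqref{eq:twosided} is H\"older's.

\emph{Item 4.} Since $M_1\le M_2$, we have $\min M_1\le\inf\mathcal U\le\min M_2$. Write $w=x\|h\|_a$ and let $j\in\{1,2\}$. By~\eqref{eq:M}, we always have $M_j(w)\ge x^{1-a}\|h\|_a$. Fix $x_0>0$. For $x\ge x_0$ we have $h_1/w\to0$ uniformly, so eventually $w\ge w_0$. Equation~\eqref{eq:root} then gives $z_j^+=(1+o(1))w$ and $z_i^-=(1+o(1))h_i$, uniformly in $i$ and in $x\ge x_0$. As $h_j/\|h\|_a\to0$, it follows that:
\[
M_j(w)=(1+o(1))\,(x+x^{1-a})\,\|h\|_a\qquad\text{uniformly for }x\ge x_0.
\]
The minimum of $x+x^{1-a}$ is $T^{-T}(1-T)^{T-1}$, attained at $x=(a-1)^T$. Choose $x_0$ below this point and so small that $x_0^{1-a}$ exceeds this minimum. Then both $\min M_1$ and $\min M_2$ are asymptotic to $T^{-T}(1-T)^{T-1}\|h\|_a$, and item~1 finishes the proof.
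\end{proof}

\section{Conclusion}

We characterized the human-to-synthetic ratios that stabilize the mean dynamics of closed-loop training with temperature. At a fixed temperature below one, the critical ratio has order $e^{(1-T)H_{1/T}(h)}$, so rare outcomes do not make stability expensive. They matter through the optimal Fisher-Rao radius, which we bounded from both sides. Two questions remain. For $T<1$ and stabilizing ratios below $2/(T\|h\|_{1/T})$, our convergence constants are not explicit. Also, like the theorem of~\cite{source}, our results concern the system~\eqref{eq:ode} and do not give finite-sample bounds for the underlying stochastic process.

\appendix
\section{Auxiliary Lemmas}

This appendix contains the inequalities used in Section~\ref{sec:proof}. In the first two lemmas, $\theta\in\Delta^n$ and $q\in\Delta^n_{\mathrm{int}}$ are arbitrary, $v=\theta-q$, and $\psi$ and $\mathcal D$ are given by~\eqref{eq:D}. The first lemma is standard.

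\begin{lemma}\label{lem:dist}
With $\ell=\|\sqrt\theta-\sqrt q\|_2$, we have:
\[
\ell^2\le d_\FR(\theta,q)^2\le\frac{\pi^2}8\ell^2,\qquad
\ell^2\le\mathcal D\le4\ell^2,\qquad\mathcal D\le\|v\|_1.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\ell=2\sin(d_\FR/2)$ and concavity of the sine on $[0,\pi/4]$. The second holds because $(\sqrt{\theta_i}+\sqrt{q_i})^2$ lies between $\max\{\theta_i,q_i\}$ and $4\max\{\theta_i,q_i\}$. The third holds because $|\psi_i|\le1$.
\end{proof}

The $\ell^1$ bound in the next lemma is the usual estimate for a normalized power map. The one-sided bound is the one that removes the need for a lower bound on the entries of $\theta$.

\begin{lemma}\label{lem:temp}
If $a>1$, then:
\[
\|\tau(\theta)-\tau(q)\|_1\le\frac{2a}{\|q\|_a}\|v\|_1,\qquad
\langle\psi,\tau(\theta)-\tau(q)\rangle\le\frac{2a}{\|q\|_a}\mathcal D.
\]
\end{lemma}

\begin{proof}
The two left sides, $\|v\|_1$, and $\mathcal D$ are unchanged when $\theta$ and $q$ are exchanged. Rename the pair as $x,y$ with $X:=\|x\|_a\ge Y:=\|y\|_a$, and let $v=x-y$ and $\psi_i=v_i/\max\{x_i,y_i\}$. It suffices to prove both bounds with the constant $2a/X$. We decompose:
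\[
\tau(x)-\tau(y)=d-s\,\tau(y),\qquad d=\frac{x^a-y^a}{X^a},\qquad s=\sum_id_i=1-(Y/X)^a.
\]
All entries of $x$ and $y$ are at most $X$, so $|d_i|\le(a/X)|v_i|$ by the mean value theorem. Since $0\le s\le\|d\|_1$, this proves the first bound. It also gives $\langle\psi,d\rangle\le(a/X)\mathcal D$.

Let $u=1-Y/X$ and $b=\sum_{v_i<0}\tau_i(y)|\psi_i|$, both in $[0,1]$. Bernoulli's inequality gives $s\le au$, so $-s\langle\psi,\tau(y)\rangle\le aub$. It remains to show that $ub\le\mathcal D/X$. By convexity of the norm:
\[
u=\frac{X-Y}X\le\frac1X\sum_i\Big(\frac{x_i}X\Big)^{a-1}v_i\le\sum_{v_i>0}\tau_i(x)\psi_i.
\]
Cauchy-Schwarz, together with $\tau(x)\le x/X$ and $\tau(y)\le y/Y$, now yields:
\[
Xu^2\le\sum_{v_i>0}x_i\psi_i^2,\qquad Yb^2\le\sum_{v_i<0}y_i\psi_i^2.
\]
The right sides add up to $\mathcal D$. Therefore $\mathcal D/X\ge u^2+(1-u)b^2\ge u^2+b^2-ub\ge ub$.
\end{proof}

\begin{lemma}\label{lem:scalar}
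For $0<a<1$ and $r\ge0$, let:
\[
f_a(r)=\frac{(1-a)r+a-r^{1-a}}{a(1-a)}.
\]
Then $f_a(r)\ge(\sqrt r-1)^2$. Moreover, if $0\le\sigma<1$, $|\omega|\le(1-\sigma)/2$, and $k=1-a\sigma$, then for all $r>0$:
\begin{equation}\label{eq:scalar}
f_a'(r)\big[\sigma(r^a-1)-(r-1)+\omega\big]\le-kf_a(r)+\frac{2\omega^2}k.
\end{equation}
\end{lemma}

\begin{proof}
We have $f_a(1)=f_a'(1)=0$ and $f_a''(r)=r^{-a-1}$.

\emph{Case $r\ge1$.} Here $f_a''\ge r^{-2}$, so $f_a'\ge1-1/r\ge1-1/\sqrt r$. Integration gives the first claim. Since $r^a-1\le a(r-1)$ and $f_a$ is convex, the left side of~\eqref{eq:scalar} is at most:
\[
kf_a'(r)\Big(1+\frac{|\omega|}k-r\Big)\le kf_a\Big(1+\frac{|\omega|}k\Big)-kf_a(r)\le\frac{\omega^2}{2k}-kf_a(r),
\]
where the last step uses $f_a''\le1$ on $[1,\infty)$.

\emph{Case $r<1$.} Here $f_a''\ge1/r$, so $f_a(r)\ge r\log r-r+1$. The first claim then follows from $\log\sqrt r\ge1-1/\sqrt r$, and extends to $r=0$ by continuity. Put:
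\[
u=1-r,\qquad\chi=-f_a'(r)=\frac{r^{-a}-1}a,\qquad\gamma=1-\sigma,\qquad\nu=\sigma(1-a),
\]
so that $k=\gamma+\nu$. The left side of~\eqref{eq:scalar} equals $-\chi[\gamma u+\sigma(r^a-r)+\omega]$. Convexity of $-f_a'$ gives $f_a(r)\le\chi u/2$. A direct expansion, together with $f_{1-a}''\ge1$ on $(0,1]$, gives:
\[
\chi(r^a-r)=(1-a)\big(f_a(r)+f_{1-a}(r)\big)\ge(1-a)\big(f_a(r)+u^2/2\big).
\]
The left side of~\eqref{eq:scalar} is therefore at most:
\[
-kf_a(r)+\chi\Big(|\omega|-\frac{\gamma u}2\Big)-\frac{\nu u^2}2.
\]
If $|\omega|\le\gamma u/2$, we are done. Otherwise, note that $\chi\le\int_r^1x^{-2}\,dx=u/r$, and that $|\omega|-\gamma u/2\le|\omega|r$ because $|\omega|\le\gamma/2$. The middle term is then at most $u|\omega|\le2u|\omega|-\gamma u^2/2$. Finally, $2u|\omega|-ku^2/2\le2\omega^2/k$.
\end{proof}

\end{document}
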